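\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\allowdisplaybreaks

\title{\bf A Counterexample to a Matrix-Separation Stability Criterion for Discrete-Time Delay Systems, and a Corrected Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theorem~1 of Echakroune, Tissir and Belamfedel Alaoui (arXiv:2611.04928) asserts that certain linear matrix inequalities (LMIs) imply asymptotic stability of a discrete-time system whose delay varies in $[d_l,d_u]$. We show that the theorem is false as stated. For all integers $1\le d_l<d_u$, one three-dimensional system satisfies the LMIs and has an unbounded solution under a periodic delay. We then give a short proof of a corrected criterion, in which one block row and column of a Lyapunov matrix vanish and a matrix inequality is imposed at every admissible delay value. Four LMIs suffice for the latter requirement. Finally, three of the delay ranges reported for the first benchmark of that paper are shown to contain a destabilizing delay sequence.
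\end{abstract}

\noindent\textbf{Keywords:} Discrete-time systems, Time-varying delay, Lyapunov--Krasovskii functional, Matrix separation, Counterexample

\section{Introduction}

A linear system can be stable for each constant delay in an interval and unstable when the delay moves within that interval; see \cite{louisell} for a continuous-time example. A Lyapunov--Krasovskii functional (LKF) that depends on the current delay must therefore account for changes of the delay. In discrete time this is reflected in the correspondence between delay-dependent LKFs and switched Lyapunov functions \cite{hetel}.

Echakroune, Tissir and Belamfedel Alaoui \cite{source} recently proposed an LMI criterion for arbitrarily varying delays. It combines the summation inequalities of \cite{nam}, the reciprocally convex inequality of \cite{park,zhang17}, and an extension of the matrix separation of \cite{zhang23} to second differences.

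Two steps of its proof fail. First, the LKF contains $x(\kappa-d(\kappa))$, and the next value of this entry is taken to be $x(\kappa+1-d(\kappa))$, whereas it is $x(\kappa+1-d(\kappa+1))$. Second, a matrix that is cubic in the delay is treated as affine. The first error invalidates the statement itself, so \cite[Theorem~1]{source} has no proof at its stated strength, simpler or otherwise. We know of no earlier correction. This letter establishes the following.
\begin{enumerate}
\item[(i)] The criterion fails in dimension three for every range $1\le d_l<d_u$, even for delays that change by at most one per step (Theorem~\ref{thm:false}).
\item[(ii)] It becomes valid when $x(\kappa-d(\kappa))$ is removed from the LKF and the decrease condition is imposed at every delay value (Theorem~\ref{thm:true}). Four LMIs guarantee that condition (Corollary~\ref{cor}). The proof follows the plan of \cite{source}, with the auxiliary inequalities derived directly by completing squares.
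\item[(iii)] The system of \cite[Example~1]{source} is unstable for a delay sequence that lies in three of the five ranges reported there (Example~\ref{ex}).
\end{enumerate}

\noindent\textbf{Notation.}
$\mathbb S^n$ is the set of real symmetric $n\times n$ matrices. We write $|v|_W^2=v^\top Wv$, also for indefinite $W$. As in \cite{source}, $\sym\{A\}=A+A^\top$, $\tilde A=\diag\{A,A\}$ and $\Pi_k(A)=\diag\{A,3A,\dots,(2k+1)A\}$. The forward difference is $\Delta$. We put $\zeta=\Delta x$, $\eta_2=\col\{x,\zeta\}$ and $\eta_3=\col\{x,\zeta,\Delta\zeta\}$.

\section{Preliminaries and problem formulation}

Fix integers $1\le d_l<d_u$. The system is
\begin{equation}\label{sys}
x(\kappa+1)=Bx(\kappa)+B_dx(\kappa-d(\kappa)),\qquad d(\kappa)\in\{d_l,\dots,d_u\},
\end{equation}
with $x(\kappa)\in\mathbb R^n$ and $x=\varphi$ on $\{-d_u,\dots,0\}$. For a delay value $d$, put
\[
h=d_u-d_l,\qquad a=d-d_l,\qquad b=d_u-d,\qquad q=d_l+1 .
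\]

We first restate the criterion of \cite{source}, abbreviating repeated expressions. Its variables are $P_1\in\mathbb S^{9n}$, $P_2\in\mathbb S^{5n}$, $R,S\in\mathbb S^{3n}$, $Q_i\in\mathbb S^{2n}$ and $Z_i,T_i\in\mathbb S^n$ for $i=1,2,3$, $X_1,X_2\in\mathbb R^{6n\times6n}$, and $G=[G_1,\dots,G_4]\in\mathbb R^{11n\times4n}$. For $\xi=\col\{\xi_1,\dots,\xi_{18}\}\in\mathbb R^{18n}$, let $e_j\xi=\xi_j$ and $e_s=Be_1+B_de_3$. Define
\begin{align*}
s_1&=(a+1)e_6+(b+1)e_7-e_3,\\
s_2&=(a+1)(a+2)e_9+(b+1)(b+2)e_{10}+b(a+1)e_6-(b+1)e_3 .
\end{align*}
Define $s_3,s_4$ in the same way, with $(e_{13},e_{15},e_{16},e_{17},e_{18})$ in place of $(e_3,e_6,e_7,e_9,e_{10})$. Set
\begin{align*}
\Gamma_1&=\col\{e_{11},\,e_1,\,e_2,\,e_3,\,e_4,\,qe_5-e_1,\,s_1-e_2,\,q(q+1)e_8-qe_1,\,s_2-(h+1)e_2\},\\
\Upsilon_1&=\col\{e_1,\,e_s,\,e_2+e_{12},\,e_3+e_{13},\,e_4+e_{14},\,qe_5-e_2,\,s_1-e_4,\,q(q+1)e_8-qe_5,\,s_2-s_1\},\\
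\Gamma_2&=\col\{e_1-e_{11},\,e_1-e_2,\,s_3-e_{12},\,q(e_1-e_5),\,s_4-(h+1)e_{12}\},\\
\Upsilon_2&=\col\{e_s-e_1,\,e_s-e_2-e_{12},\,s_3-e_{14},\,d_le_s+e_2-qe_5,\,s_4-s_3\},\\
c_1&=\col\{e_1,e_s-e_1\},\qquad c_j=\col\{e_j,e_{10+j}\}\quad(j=2,3,4),\\
c_5&=\col\{e_{11},\,e_1-e_{11},\,e_s-2e_1+e_{11}\},\\
e_g&=\col\{e_2,e_3,e_4,e_6,e_7,e_{12},e_{13},e_{15},e_{16},e_{17},e_{18}\},\\
D&=\col\{e_{12}+e_2-e_3-(a+1)e_{15},\ e_{13}+e_3-e_4-(b+1)e_{16},\\
&\qquad\quad e_{12}+e_2-e_6-(a+2)e_{17},\ e_{13}+e_3-e_7-(b+2)e_{18}\},\\
\Phi_1&=\textstyle\sum_{j=1}^2(\Upsilon_j^\top P_j\Upsilon_j-\Gamma_j^\top P_j\Gamma_j),\\
\Phi_2&=c_1^\top(Q_1+(h+1)Q_3)c_1+c_2^\top(Q_2-Q_1)c_2-c_3^\top Q_3c_3-c_4^\top Q_2c_4,\\
\Phi_3&=c_5^\top(hR+d_lS)c_5,\qquad \Phi_4=\sym\{e_g^\top GD\}.
\end{align*}

The remaining terms belong to three summation windows. For block columns $r=\col\{r_1,\dots,r_8\}$ and $f=\col\{f_1,\dots,f_6\}$, define the matrices $F,E_0,c_0,\sigma$ by
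\begin{align*}
Fr&=\col\{r_1-r_2,\ r_5-r_6,\ r_1+r_2-2r_3,\ r_5+r_6-2r_7,\\
&\qquad\quad r_1-r_2+6r_3-12r_4,\ r_5-r_6+6r_7-12r_8\},\\
E_0r&=\col\{r_3,0,0,2r_4-r_3,0,0\},\qquad c_0r=\col\{r_1,r_5,r_2,r_6\},\\
\sigma f&=\col\{-\tfrac12f_1-\tfrac12f_3,\ f_1,\ f_2,\ -\tfrac16f_1-\tfrac12f_3-\tfrac13f_5,\ f_3,\ f_4\}.
\end{align*}
Let $(\ell_1,\ell_2,\ell_3)=(a,b,d_l)$, $(R_1,R_2,R_3)=(R,R,S)$, and
\begin{align*}
\chi_i&=\col\{e_{1+i},e_{2+i},e_{5+i},e_{8+i},e_{11+i},e_{12+i},e_{14+i},e_{16+i}\}\quad(i=1,2),\\
\chi_3&=\col\{e_1,\,e_2,\,e_5,\,e_8,\,e_s-e_1,\,e_{12},\,(e_s-e_2)/q,\,(e_s-e_5)/(q+1)\}.
\end{align*}
For $i=1,2,3$, put $F_{1i}=F\chi_i$, $E_{0i}=E_0\chi_i$, $c_{0i}=c_0\chi_i$, and
\begin{align*}
R_{ia}&=R_i-\begin{bmatrix}0&T_i&0\\T_i&T_i+Z_i&T_i\\0&T_i&T_i+Z_i\end{bmatrix},
\qquad \mathcal T_i=\diag\{T_i,T_i,-T_i,-T_i\},\\
\Psi_{1i}&=\ell_iE_{0i}^\top\Pi_1(R_{ia})E_{0i}+\sym\{E_{0i}^\top\Pi_1(R_{ia})\sigma F_{1i}\}+c_{0i}^\top\mathcal T_ic_{0i},\\
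\Psi_{2i}&=\sigma^\top\Pi_1(R_{ia})\sigma+\Pi_2(\tilde Z_i).
\end{align*}
Finally, let
\begin{align*}
\Psi_3&=\Psi_{13}+\frac1{d_l}F_{13}^\top\Psi_{23}F_{13},\qquad
\Psi_4=\frac1{h^2}\begin{bmatrix}F_{11}\\F_{12}\end{bmatrix}^\top
\begin{bmatrix}(h+b)\Psi_{21}&bX_1+aX_2\\ \ast&(h+a)\Psi_{22}\end{bmatrix}
\begin{bmatrix}F_{11}\\F_{12}\end{bmatrix},\\
\Xi(d)&=\Phi_1+\Phi_2+\Phi_3+\Phi_4-\Psi_{11}-\Psi_{12}-\Psi_3-\Psi_4 .
\end{align*}
This is the matrix $\Xi$ of \cite{source}. The symbols $S_a$, $E_{1i}$, $F_2$, $F_3$ used there are our $R_{3a}$, $\sigma F_{1i}$, $d_lE_{03}+\sigma F_{13}$, $F_{13}$.

\begin{claim}[{\cite[Theorem~1]{source}}]
System \eqref{sys} is asymptotically stable if the variables can be chosen so that
\begin{equation}\label{pos}
P_1,\ P_2,\ R,\ S,\ Q_i,\ Z_i,\ R_{ia},\ \Psi_{21},\ \Psi_{22}\succ0\qquad(i=1,2,3)
\end{equation}
and, for $d\in\{d_l,d_u\}$,
\begin{equation}\label{lmi}
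\begin{bmatrix}\Xi(d)&\frac ahF_{12}^\top X_1^\top+\frac bhF_{11}^\top X_2\\ \ast&-a\Psi_{21}-b\Psi_{22}\end{bmatrix}\prec0 .
\end{equation}
\end{claim}

We use two lemmas. The counterexample needs only the first, which is the classical lemma of Finsler and Debreu \cite{debreu}.

\begin{lemma}\label{lem:finsler}
Let $A,A'$ be quadratic forms on a finite-dimensional space. If $A\le0$ and $A'$ is negative definite on the zero set of $A$, then $\lambda A+A'$ is negative definite for all large $\lambda$.
\end{lemma}
\begin{proof}
Otherwise there are $\lambda_k\to\infty$ and unit vectors $v_k$ with $A'(v_k)\ge-\lambda_kA(v_k)\ge0$. A limit point $v$ has $A(v)=0$ and $A'(v)\ge0$, a contradiction.
\end{proof}

The second is the summation inequality of \cite[Lemma~3]{source}, written so that it also covers empty sums. The polynomials in its proof are those underlying \cite{nam}. For integers $\tau$ and $\ell\ge0$, the \emph{window vector} $r$ of $[\tau,\tau+\ell]$ has blocks
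\[
r_1=x(\tau+\ell),\quad r_2=x(\tau),\quad
r_3=\sum_{t=0}^{\ell}\frac{x(\tau+t)}{\ell+1},\quad
r_4=\sum_{t=0}^{\ell}\frac{(t+1)x(\tau+t)}{(\ell+1)(\ell+2)},
\]
and $r_5,\dots,r_8$ are the same expressions in $\zeta$. Telescoping gives
\begin{equation}\label{tel}
(\ell+1)r_7=r_1+r_5-r_2,\qquad(\ell+2)r_8=r_1+r_5-r_3 .
\end{equation}

\begin{lemma}\label{lem:sum}
If $R_{ia},Z_i\succeq0$, there is $y\in\mathbb R^{6n}$ with $Fr=\ell y$ and
\[
\sum_{t=0}^{\ell-1}|\eta_3(\tau+t)|^2_{R_i}\ \ge\ \ell\,|E_0r+\sigma y|^2_{\Pi_1(R_{ia})}+\ell\,|y|^2_{\Pi_2(\tilde Z_i)}+|c_0r|^2_{\mathcal T_i}.
\]
\end{lemma}
\begin{proof}
If $\ell=0$, then $Fr=0$ and both sides vanish, so take $y=0$. Let $\ell\ge1$. The polynomials
\[
p_0=1,\qquad p_1(t)=\frac{2t+1-\ell}{\ell+1},\qquad p_2(t)=1-\frac{6(t+1)(\ell-t)}{(\ell+1)(\ell+2)}
\]
are orthogonal on $\{0,\dots,\ell-1\}$. Their squared norms are $\ell$, $\frac{\ell(\ell-1)}{3(\ell+1)}$ and $\frac{\ell(\ell-1)(\ell-2)}{5(\ell+1)(\ell+2)}$, hence at most $\ell/(2k+1)$. Put $\langle g\rangle_k=\ell^{-1}\sum_{t=0}^{\ell-1}p_k(t)g(\tau+t)$. For $W\succeq0$, expanding $\sum_t|g(\tau+t)-\sum_k(2k+1)p_k(t)\langle g\rangle_k|_W^2\ge0$ yields
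\begin{equation}\label{bessel}
\sum_{t=0}^{\ell-1}|g(\tau+t)|_W^2\ge\ell\sum_{k=0}^2(2k+1)|\langle g\rangle_k|_W^2 .
\end{equation}
Let $\omega=\col\{\zeta,\Delta\zeta\}$ and $y=\col\{\langle\omega\rangle_0,\langle\omega\rangle_1,\langle\omega\rangle_2\}$. Summation by parts gives
\[
\ell\langle\zeta\rangle_k=r_1-(-1)^kr_2-\sum_{t=0}^{\ell}\big(p_k(t)-p_k(t-1)\big)x(\tau+t),
\]
and similarly for $\Delta\zeta$. Hence $Fr=\ell y$. Moreover,
\[
\ell\langle x\rangle_0=(\ell+1)r_3-r_1,\qquad \ell\langle x\rangle_1=2(\ell+2)r_4-(\ell+1)r_3-r_1,
\]
so $E_0r+\sigma y=\col\{\langle\eta_3\rangle_0,\langle\eta_3\rangle_1\}$. Now sum the identity
\[
|\eta_3|^2_{R_i}=|\eta_3|^2_{R_{ia}}+|\omega|^2_{\tilde Z_i}+\Delta\big(|x|^2_{T_i}+|\zeta|^2_{T_i}\big)
\]
and apply \eqref{bessel} to the first two terms on the right.
\end{proof}

\section{Main results}

\subsection{A Counterexample for Every Delay Range}

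\begin{theorem}\label{thm:false}
Let $1\le d_l<d_u$, $n=3$, and
\[
B=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad
B_d=\begin{bmatrix}0&0&0\\2&0&0\\0&-2&0\end{bmatrix}.
\]
\begin{enumerate}
\item[(i)] System \eqref{sys} has an unbounded solution for a periodic delay with values in $\{d_l,d_l+1\}$.
\item[(ii)] One choice of the variables satisfies \eqref{pos}, and satisfies \eqref{lmi} for all $d\in\{d_l,\dots,d_u\}$.
\end{enumerate}
Consequently \cite[Theorem~1]{source} is false.
\end{theorem}

\begin{proof}
(i) Let $m=d_l+2\ge3$. Take $d(\kappa)=d_l$ if $\kappa\equiv0$ or $-1\pmod m$, and $d(\kappa)=d_l+1$ otherwise. Define
\[
x(km)=2^k(0,1,0)^\top,\qquad x(km+1)=2^k(1,0,0)^\top\qquad(k\ge0),
\]
and $x=0$ at all other times. We check \eqref{sys} at $\kappa=km+j$.

If $0\le j\le m-2$, then $\kappa-d(\kappa)$ is congruent to one of $2,\dots,m-1$. The delayed term therefore vanishes, and indeed $x(\kappa+1)=Bx(\kappa)$. If $j=m-1$, then $x(\kappa)=0$ and $\kappa-d(\kappa)=km+1$, and indeed $B_dx(km+1)=x((k+1)m)$. Thus $x$ is an unbounded solution.

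\medskip
(ii) Set $T_i=0$, $X_1=X_2=0$ and $G=0$. Then $\Xi(d)$ is linear in the tuple $\theta$ of the remaining variables. We construct three tuples $\theta_1,\theta_2,\theta_3$ of positive semidefinite matrices, in which all unlisted matrices are zero. Write $A_j(\xi)$ for the value of $\xi^\top\Xi(d)\xi$ at $\theta_j$.

\emph{First tuple.} For arbitrary $\xi\in\mathbb R^{54}$, put $x=\xi_1$, $w=\xi_3$, $v=\xi_3+\xi_{13}$ and $z=x_3+2w_1$. Subscripts on $x,w,v$ denote scalar coordinates. Then
\[
x^+:=e_s\xi=(x_2,\ z,\ -2w_2)^\top .
\]
Consider the nonnegative forms
\[
U(x,w)=x_1^2+2x_2^2+3(x_3+2w_1)^2,\qquad
H(w,v)=13(v_1-w_2)^2+\frac{w_1^2+w_2^2}{2(h+1)} .
\]
Let $P_1$ be the matrix of $U$ placed on the second and fourth blocks, and define $Q_3$ by $|\col\{w,v-w\}|^2_{Q_3}=H(w,v)$. The second and fourth blocks of $\Gamma_1\xi$ are $x,w$, and those of $\Upsilon_1\xi$ are $x^+,v$. Also $c_1\xi=\col\{x,x^+-x\}$ and $c_3\xi=\col\{w,v-w\}$. Since
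\[
U(x^+,v)=x_2^2+2z^2+12(v_1-w_2)^2,\qquad(h+1)H(x,x^+)=\tfrac12(x_1^2+x_2^2),
\]
we obtain
\begin{align*}
A_1&=U(x^+,v)-U(x,w)+(h+1)H(x,x^+)-H(w,v)\\
&=-\tfrac12(x_1^2+x_2^2)-z^2-(v_1-w_2)^2-\frac{w_1^2+w_2^2}{2(h+1)} .
\end{align*}
Thus $A_1\le0$. On its zero set $K_1$ we have $x_1=x_2=z=w_1=w_2=0$, and therefore $\xi_1=e_s\xi=0$.

\emph{Second tuple.} Take $P_1=\diag\{I_3,0,\dots,0\}$, $Q_1=2I$ and $Q_2=Q_3=I$. On $K_1$ we have $c_1\xi=0$, so there
\[
A_2=-\sum_{j\in\{2,3,4,11,12,13,14\}}|\xi_j|^2 .
\]
The zero set of $A_2$ in $K_1$ is $K_2=\{\xi:\xi_j=0\text{ for }j=1,2,3,4,11,12,13,14\}$.

\emph{Third tuple.} Take $R=S=\diag\{0,I_3,I_3\}$ and $Z_i=I_3$, so that $R_{ia}=0$. On $K_2$ we have $c_5\xi=0$, so there, with $W=\Pi_2(I_6)$,
\[
A_3=-\frac{h+b}{h^2}|F\chi_1\xi|_W^2-\frac{h+a}{h^2}|F\chi_2\xi|_W^2-\frac1{d_l}|F\chi_3\xi|_W^2 .
\]
For $\xi\in K_2$, each $r=\chi_i\xi$ has $r_1=r_2=r_5=r_6=0$, and then $Fr=0$ forces $r_3=r_4=r_7=r_8=0$. For $i=1,2,3$ these blocks include all of $\xi_5,\dots,\xi_{10},\xi_{15},\dots,\xi_{18}$. Hence $A_3$ is negative definite on $K_2$.

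\emph{Combination.} Apply Lemma~\ref{lem:finsler} first on $K_1$ and then on $\mathbb R^{54}$. This gives $\lambda_2,\lambda_1>0$ such that $\Xi(d)\prec0$ at $\theta=\lambda_1\theta_1+\lambda_2\theta_2+\theta_3$. The same constants serve for all of the finitely many $d$. Now add $\varepsilon I$ to $P_1,P_2,R,S$, with $\varepsilon>0$ small enough to preserve these inequalities. Then $R_{ia}=\varepsilon I$, and \eqref{pos} holds. The matrix in \eqref{lmi} equals $\diag\{\Xi(d),-a\Psi_{21}-b\Psi_{22}\}\prec0$.
\end{proof}

\begin{remark}
The matrices $B,B_d$ span the classical space of nilpotent matrices that cannot be simultaneously triangularized; see \cite{mathes}. Since $\det(\lambda I-B-\mu B_d)=\lambda^3$ for every $\mu$, the system is stable for every constant delay. The certificate exploits the fourth block $e_3+e_{13}$ of $\Upsilon_1$, which advances $x(\kappa-d(\kappa))$ as though the delay were constant.
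\end{remark}

\subsection{A Corrected Stability Criterion}

When $\Psi_{21},\Psi_{22}\succ0$, define
\[
N(d)=\Xi(d)+\frac a{h^2}F_{12}^\top X_1^\top\Psi_{21}^{-1}X_1F_{12}+\frac b{h^2}F_{11}^\top X_2\Psi_{22}^{-1}X_2^\top F_{11}.
\]
At $d=d_l$ and $d=d_u$, a Schur complement shows that \eqref{lmi} is equivalent to $N(d)\prec0$.

\begin{theorem}\label{thm:true}
Let $\mathcal D\subseteq\{d_l,\dots,d_u\}$. Suppose that $P_1,P_2,R,S,Q_i,R_{ia}\succeq0$ and $Z_i\succ0$ for $i=1,2,3$, and that $N(d)\prec0$ for every $d\in\mathcal D$. Then \eqref{sys} is asymptotically stable
\begin{enumerate}
\item[(i)] for each constant delay in $\mathcal D$;
\item[(ii)] for every delay sequence with values in $\mathcal D$, provided that the fourth block row and column of $P_1$ are zero.
\end{enumerate}
\end{theorem}

\begin{proof}
At time $\kappa$, write
\[
u_1(j,k)=\sum_{t=0}^{j-k}x(\kappa-j+t),\qquad u_2(j,k)=\sum_{t=0}^{j-k}(t+1)x(\kappa-j+t),
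\]
and let $v_1,v_2$ be the same sums for $\zeta$. We use the LKF of \cite{source}, with the delay as a separate argument:
\begin{align*}
V(\kappa,d)&=|\eta_{11}(\kappa,d)|_{P_1}^2+|\eta_{12}(\kappa)|_{P_2}^2+V_2(\kappa)+V_3(\kappa)\ge0,\\
\eta_{11}(\kappa,d)&=\col\{x(\kappa-1),x(\kappa),x(\kappa-d_l),x(\kappa-d),x(\kappa-d_u),\\
&\qquad\quad u_1(d_l,1),u_1(d_u,q),u_2(d_l,1),u_2(d_u,q)\},\\
\eta_{12}(\kappa)&=\col\{\zeta(\kappa-1),v_1(d_l,1),v_1(d_u,q),v_2(d_l,1),v_2(d_u,q)\},\\
V_2(\kappa)&=\sum_{t=\kappa-d_l}^{\kappa-1}|\eta_2(t)|^2_{Q_1}+\sum_{t=\kappa-d_u}^{\kappa-d_l-1}|\eta_2(t)|^2_{Q_2}+\sum_{j=d_l}^{d_u}\sum_{t=\kappa-j}^{\kappa-1}|\eta_2(t)|^2_{Q_3},\\
V_3(\kappa)&=\sum_{j=d_l+1}^{d_u}\sum_{t=\kappa-j}^{\kappa-2}|\eta_3(t)|^2_R+\sum_{j=1}^{d_l}\sum_{t=\kappa-j}^{\kappa-2}|\eta_3(t)|^2_S .
\end{align*}

Fix a solution and a time $\kappa\ge0$, and put $d=d(\kappa)$. Number the windows $[\kappa-d,\kappa-d_l]$, $[\kappa-d_u,\kappa-d]$, $[\kappa-d_l,\kappa]$ by $i=1,2,3$. Let $\xi$ be the vector for which $\xi_{11}=x(\kappa-1)$ and $\chi_i\xi$ is the $i$th window vector. These prescriptions are consistent by \eqref{sys} and \eqref{tel}. They give $\xi_1=x(\kappa)$, $e_s\xi=x(\kappa+1)$ and $D\xi=0$, so $|\xi|^2_{\Phi_4}=0$.

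Splitting the sums at $\kappa-d$ shows that $(s_1\xi,\dots,s_4\xi)=(u_1,u_2,v_1,v_2)(d_u,d_l)$. Next, let $j>k$ and $(\bar u_1,\bar u_2)=(u_1,u_2)(j,k)$ at time $\kappa$. The pair $(u_1,u_2)(j,k+1)$ equals
\begin{align*}
&\big(\bar u_1-x(\kappa-k),\ \bar u_2-(j-k+1)x(\kappa-k)\big)&&\text{at time }\kappa,\\
&\big(\bar u_1-x(\kappa-j),\ \bar u_2-\bar u_1\big)&&\text{at time }\kappa+1,
\end{align*}
and likewise for $v_1,v_2,\zeta$. Taking $(j,k)=(d_l,0)$ and $(d_u,d_l)$ gives
\[
\eta_{11}(\kappa,d)=\Gamma_1\xi,\quad\eta_{11}(\kappa+1,d)=\Upsilon_1\xi,\quad\eta_{12}(\kappa)=\Gamma_2\xi,\quad\eta_{12}(\kappa+1)=\Upsilon_2\xi .
\]
The sums in $V_2$ and $V_3$ telescope. Of the nonpositive $Q_3$ terms we keep only the one with $j=d$, and obtain
\begin{equation}\label{diff}
V(\kappa+1,d)-V(\kappa,d)\le|\xi|^2_{\Phi_1+\Phi_2+\Phi_3+\Phi_4}-J_1-J_2-J_3,
\end{equation}
where $J_i$ is the left side of Lemma~\ref{lem:sum} for window $i$. Expanding the square in that lemma gives vectors $y_i$ with
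\[
F_{1i}\xi=\ell_iy_i,\qquad J_i\ge|\xi|^2_{\Psi_{1i}}+\ell_i|y_i|^2_{\Psi_{2i}} .
\]
In particular $J_3\ge|\xi|^2_{\Psi_3}$.

For the first two windows we use the square completion behind the inequality of \cite{zhang17}. Note that $\Psi_{2i}\succeq\Pi_2(\tilde Z_i)\succ0$. Since $h^2-a(h+b)=b^2$ and $h^2-b(h+a)=a^2$,
\begin{multline*}
a|y_1|^2_{\Psi_{21}}+b|y_2|^2_{\Psi_{22}}-|\xi|^2_{\Psi_4}+|\xi|^2_{N(d)-\Xi(d)}\\
=\frac{ab}{h^2}\Big(b\,|y_1-\Psi_{21}^{-1}X_1y_2|^2_{\Psi_{21}}+a\,|y_2-\Psi_{22}^{-1}X_2^\top y_1|^2_{\Psi_{22}}\Big)\ge0 .
\end{multline*}
Substituting these bounds in \eqref{diff} yields, for a fixed $\varepsilon>0$ and whenever $d(\kappa)\in\mathcal D$,
\begin{equation}\label{dec}
V(\kappa+1,d(\kappa))-V(\kappa,d(\kappa))\le|\xi|^2_{N(d(\kappa))}\le-\varepsilon|x(\kappa)|^2 .
\end{equation}
In case (i) the second argument of $V$ is constant, and in case (ii) $V$ does not depend on it. In both cases \eqref{dec} telescopes to
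\[
\sum_{\kappa\ge0}|x(\kappa)|^2\le V(0,d(0))/\varepsilon\le c\max_j|\varphi(j)|^2,
\]
with $c$ independent of $\varphi$ and of the delay sequence. This proves stability and convergence to zero.
\end{proof}

The intermediate delay values can be covered by the standard Bernstein coefficient test; see \cite{bensassi} for its use in Lyapunov analysis.

\begin{corollary}\label{cor}
Suppose that $P_1,P_2,R,S,Q_i,R_{ia}\succeq0$ and $Z_i\succ0$, and that the fourth block row and column of $P_1$ are zero. Then \eqref{sys} is asymptotically stable for all delay sequences in $\{d_l,\dots,d_u\}$ under either of the following conditions.
\begin{enumerate}
\item[(i)] With $N'$ the derivative in $d$, the matrices
\[
N_0=N(d_l),\quad N_1=N(d_l)+\tfrac h3N'(d_l),\quad N_2=N(d_u)-\tfrac h3N'(d_u),\quad N_3=N(d_u)
\]
are negative definite. Each of these four conditions is equivalent to an LMI.
\item[(ii)] The last block rows and columns of $P_1$ and $P_2$ are also zero, and \eqref{lmi} holds for $d\in\{d_l,d_u\}$.
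\end{enumerate}
\end{corollary}
\begin{proof}
All terms of $N$ are affine in $d$ except
\[
\Phi_1=\tfrac12\sum_{j=1}^2\sym\{(\Upsilon_j-\Gamma_j)^\top P_j(\Upsilon_j+\Gamma_j)\}.
\]
The last blocks of $\Upsilon_j-\Gamma_j$ and $\Upsilon_j+\Gamma_j$ have degrees one and two in $d$. Their other blocks are constant and affine, respectively. So $N$ has degree at most three, and
\[
N(d_l+th)=\sum_{k=0}^3\binom3kt^k(1-t)^{3-k}N_k .
\]
Under (ii), $N$ is affine. Either condition therefore gives $N\prec0$ on $[d_l,d_u]$, and Theorem~\ref{thm:true} applies. The two terms containing inverses enter $N_k$ with the nonnegative weights $k/(3h)$ and $(3-k)/(3h)$, so a Schur complement turns $N_k\prec0$ into an LMI.
\end{proof}

\begin{remark}
The matrix $\Xi$ is not affine in general: for $P_1=I$, the $(6,9)$ block of $\Phi_1$ is $-(a+1)^2(a+2)I$. By Theorem~\ref{thm:false}(ii), testing more delay values does not rescue the original claim. Its unmodified hypotheses do give stability for the two constant delays $d_l$ and $d_u$, by Theorem~\ref{thm:true}(i). We have not determined whether the two endpoint LMIs suffice for the whole range when only the fourth block of $P_1$ is removed.
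\end{remark}

\section{Numerical example}

\begin{example}\label{ex}
For the matrices
\[
B=\begin{bmatrix}1&0.01\\-0.1&0.99\end{bmatrix},\qquad B_d=\begin{bmatrix}0.003&0.001\\0.01&0.005\end{bmatrix},
\]
Table~I of \cite{source} reports stability on five ranges, including $[35,249]$, $[45,282]$ and $[50,290]$. The sawtooth delay
\[
d(\kappa)=150+(\kappa\bmod100)\in[150,249],
\]
a familiar model of sample-and-hold, lies in all three. We show that it produces an unbounded solution.

Put $A=B^{50}$, $K=(I-B)^{-1}B_d$ and $C=\sum_{j=0}^{49}B^jB_d=(I-A)K$, and define
\[
M(\rho)=\rho^3I+\rho^2A^2-(\rho I-A)C .
\]
The matrix $J=B-0.995I$ satisfies $J^2=-0.000975I$, which makes the powers of $B$ easy to compute. One finds $A\approx0.0017678\,I+25.546887\,J$ and
\[
K=\begin{bmatrix}0.13&0.06\\-0.3&-0.1\end{bmatrix},\qquad
M(1)=I+A^2-(I-A)^2K\approx\begin{bmatrix}0.1975&-0.0564\\-0.4875&0.1187\end{bmatrix}.
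\]
The entries of the rational matrix $M(1)$ are shown to within $10^{-4}$. Hence
\[
\det M(1)<0.2\cdot0.12-0.056\cdot0.48<0 .
\]
Since $\det M(\rho)$ is monic of degree six, there are $\rho>1$ and a real $w\ne0$ with $M(\rho)w=0$.

Let $x(0)=-(\rho^2A+C)w/\rho$ and $x(\kappa+1)=Bx(\kappa)+B_dw$ for $0\le\kappa<100$. Then
\[
x(50)=Ax(0)+Cw=\rho^2w,\qquad x(100)=Ax(50)+Cw=-\rho\,x(0).
\]
Extend $x$ to all integers by $x(\kappa+100)=-\rho\,x(\kappa)$. For $0\le\kappa<100$ we have
\[
x(\kappa-d(\kappa))=x(-150)=\rho^{-2}x(50)=w .
\]
So $x$ satisfies \eqref{sys} on one period, and hence on all periods. It is unbounded because $\rho>1$ and $w\neq0$.
\end{example}

\section{Conclusion}

The stability criterion of \cite{source} fails in dimension three for every range $1\le d_l<d_u$, and three of the ranges reported for its first benchmark admit unbounded solutions. Its LKF decreases when the delay argument is held fixed. A valid criterion for varying delays results from removing the entry $x(\kappa-d(\kappa))$ and checking the decrease condition over the whole range, for which four LMIs suffice.

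\end{document}
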